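# Factor-Based Large Covariance Matrix Estimation: Dimension-Free Minimax Rates and a Linearly Convergent Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a covariance matrix that is the sum of a rank-$r$ matrix and a matrix with $s$ nonzero entries, from $n$ Gaussian samples in dimension $d$. Zou and Zhao stated the squared Frobenius rate $(rr_{\rm e}\log 2d+s\log d)/n$, where $r_{\rm e}$ is the effective rank, under spikiness and signal-strength conditions. We remove the dimension from this rate. The minimax rate is $\{rr_{\rm e}+s_{\rm e}\log(1+r_{\rm e}^2/s_{\rm e})\}/n$, where $s_{\rm e}\le\min\{s,r_{\rm e}^2\}$ is a variance-weighted effective sparsity. A penalized estimator attains it once $n\gtrsim r_{\rm e}$. It needs no spikiness, incoherence or eigengap condition, and no knowledge of the rank or sparsity. The proof uses the Kadison–Singer theorem to reduce the problem to dimension $16r_{\rm e}$. Under the usual incoherence threshold, we also give a polynomial-time algorithm that converges linearly to the same rate, whatever the strength and conditioning of the factors.**

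***Index Terms*—Covariance matrix estimation, factor models, low-rank plus sparse, effective rank, minimax rate, spectral sparsification.**

## I. Introduction

Covariance matrices are basic inputs to portfolio selection, array processing and multivariate analysis. When the variables are numerous, accurate estimation requires structure. The approximate factor model supplies it by writing the covariance as a low-rank matrix, generated by common factors, plus a sparse matrix of residual covariances.

Estimators for this model include principal orthogonal complement thresholding (POET) [2], convex relaxations [3], [4], and nonconvex methods [5]–[7]. Zou and Zhao [1] proposed an iterative refinement of POET, called POETRY. Assuming a bounded spectrum and a spikiness condition, their Theorems 5 and 7 state linear convergence to the squared Frobenius errors

$$\frac{rd+s\log d}{n}\qquad\text{and}\qquad\frac{rr_{\rm e}\log 2d+s\log d}{n}.\tag{1}$$

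The required sample size grows as the weakest factor shrinks.

The second rate is meant to exploit a small effective rank. However, a positive definite covariance has $s\ge d-r$, so this rate still grows linearly in $d$. Dimension-free bounds are available for the sample covariance [8], for thresholding in operator norm [9], and for Kronecker structure [10]. To our knowledge, the dimension-free Frobenius rate of the approximate factor model has not been determined.

In this paper we show that, for unit spectral norm and $r\le r_{\rm e}\lesssim n$, the rate is

$$\frac{rr_{\rm e}+s_{\rm e}\log(1+r_{\rm e}^2/s_{\rm e})}{n}.\tag{2}$$

Here $s_{\rm e}$ counts each off-diagonal residual covariance with weight equal to the product of the two variances. Theorem 3 attains (2) adaptively, without any identifiability condition, and Theorem 7 gives the matching lower bound. The gain over (1) can be polynomial in $d$.

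We do not know how to compute the estimator of Theorem 3 efficiently. Theorem 4 therefore provides a polynomial-time algorithm. It attains (2) under the standard incoherence threshold, and has an explicit additional error otherwise. A new algorithm is needed: Section V-B gives an instance satisfying the assumptions of [1] on which POETRY is inconsistent, so (1) does not hold for POETRY as stated.

Section II reviews the model and existing estimators. Section III introduces our procedures, Section IV states the theory, and Section V gives two examples. Section VI concludes, and the Appendix contains the proofs.

*Notation.* We write $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $\sigma_j(\cdot)$ for the $j$-th singular value. The matrix $M_\Omega$ equals $M$ on the index set $\Omega$ and vanishes elsewhere. The letters $c,C$ denote positive universal constants that may change between lines. We set

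$$h(u,v)=u\log(1+v/u),\qquad h(0,v)=0.$$

This function is nondecreasing in both arguments, concave and subadditive in $u$, and satisfies $h(au,av)=ah(u,v)$. For $0<u\le v$,

$$u\le 2h(u,v),\qquad u\log(ev/u)\le 3h(u,v).\tag{3}$$

## II. Covariance Matrix Estimation Based on Factor Models

We observe independent vectors $x_1,\dots,x_n\sim\mathcal N(0,\Sigma_\star)$ in $\mathbb R^d$. In the factor model,

$$\Sigma_\star=L_\star+\Psi_\star,\qquad L_\star,\Psi_\star\succeq0,\qquad \operatorname{rank}L_\star\le r,\tag{4}$$

where $r\ge1$ and $\Psi_\star$ has $s$ nonzero entries. Let $S=n^{-1}\sum_i x_ix_i^\top$ and $N=S-\Sigma_\star$.

### A. Existing Estimators

*1) Direct Method:* POET [2] keeps $r$ principal components of $S$ and thresholds the remainder. Its theory concerns factors whose eigenvalues dominate the residual covariance.

*2) Convex Optimization Method:* Under the spikiness condition $\|L_\star\|_\infty\le k/d$, nuclear-norm and $\ell_1$ penalization has squared error of order $r\|N\|_2^2+s\|N\|_\infty^2+k^2s/d^2$ [3].

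*3) Nonconvex Optimization Methods:* Zhang, Wang and Gu [6] remove the last term by projected gradient descent. Their admissible sparsity and convergence speed depend on the condition number of $L_\star$, and the noise must be small relative to the signal. Chai and Fan [7] obtain $r\|N\|_2^2+s\|N\|_\infty^2$ without a signal-strength condition. Their result concerns the global solution of an incoherence-constrained problem and requires $s\lesssim d/(\alpha r^3)$, where $\alpha$ is the incoherence parameter.

Combined with [8], these bounds already give the term $rr_{\rm e}/n$ under their respective conditions. They still charge every entry of $\Psi_\star$ at the largest noise level.

### B. Comparison with Robust PCA

Robust PCA seeks both components, and so needs identifiability. Covariance estimation only seeks their sum. The obstacle is that the low-rank and sparse parts of an estimation error can be large and nearly cancel; see [11]. Bounding the two parts separately then fails.

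We instead use the fact that multiplication by diagonal matrices increases neither rank nor support. This lets us sample coordinates without separating the two parts.

## III. The Proposed Estimator and Algorithm

Throughout, $\kappa$ is a sufficiently large universal constant.

### A. Proposed Estimator

For $A\succeq0$ and any matrix $\Psi$, let

$$w_A(\Psi)=\sum_{i\ne j:\ \Psi_{ij}\ne0}A_{ii}A_{jj}.$$

In the spirit of penalized model selection [12], define

$$p(L,\Psi)=\operatorname{rank}(L)\,\|S\|_2\operatorname{tr}S+h\big(w_S(\Psi),(\operatorname{tr}S)^2\big).$$

Our estimator is $\widehat\Sigma=\widehat L+\widehat\Psi$, where

$$(\widehat L,\widehat\Psi)\in\underset{L,\Psi\succeq0}{\arg\min}\ \Big\{\|S-L-\Psi\|_{\rm F}^2+\frac\kappa n\,p(L,\Psi)\Big\}.\tag{5}$$

The objective is lower semicontinuous, and it is coercive because $\langle L,\Psi\rangle\ge0$. Hence a minimizer exists.

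### B. Proposed Algorithm

The algorithm takes a rank $r$, a row sparsity $m$ and a threshold level $\ell$. Put

$$\beta=\frac1{4000m},\qquad \tau_{ij}=\kappa\sqrt{\ell S_{ii}S_{jj}/n}\quad(i\ne j),\qquad\tau_{ii}=0.$$

It uses four operations.

- $\mathcal T_\tau$ soft-thresholds entry $(i,j)$ at level $\tau_{ij}$.
- $\mathcal G_m$ scans the entries in decreasing magnitude. It keeps an entry if its row and its column each contain fewer than $2m$ entries kept so far, and otherwise sets it to zero.
- $\mathcal P_r(Y)$ is any matrix of rank at most $r$ such that
$$\sigma_j(Y-\mathcal P_r(Y))\le2\sigma_{r+j}(Y)\quad\text{for all }j.\tag{6}$$
The truncated SVD is one choice.
- $\mathcal R_\beta(M)=AM$, where row $i$ of $A$ minimizes $\|e_i^\top M-a^\top M\|_2$ subject to $\|a\|_2^2\le\beta$.

> **Algorithm 1**
>
> **Input:** $S,r,m,\ell,T$. Set $K_0=0$.
>
> **for** $t=0,\dots,T$ **do**
>
> $\qquad\Psi_t=\mathcal G_m(\mathcal T_\tau(S-K_t))$
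>
> $\qquad L_t=\mathcal P_r(S-\Psi_t)$
>
> $\qquad K_{t+1}=\mathcal R_\beta(L_t)$
>
> **Output:** $\Sigma_T=L_T+\Psi_T$.

Variance-adapted thresholds go back to Cai and Liu [13], and $\mathcal G_m$ is a variant of the truncation in [14]. The map $\mathcal R_\beta$ is related to the scaled projection of [15]. It rebuilds each row from a short combination of all rows, which prevents the error from concentrating on a sparse set.

If $M=U\operatorname{diag}(\theta)V^\top$ is a compact SVD, row $i$ of $A$ may be taken as $(Ub)^\top$ with $b_j=U_{ij}\theta_j^2/(\theta_j^2+\lambda_i)$. Here $\lambda_i\ge0$ is the smallest value giving $\|b\|_2^2\le\beta$. By Lemma 13, an iteration therefore costs $O(rd^2\log(d/\eta))$ operations and at most $d$ monotone scalar equations, with failure probability $\eta$. Projecting the output onto the positive semidefinite cone cannot increase its error.

## IV. Main Theory

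### A. Preliminaries

**Definition 1.** Let $\mu=\|\Sigma_\star\|_2>0$. The *effective rank* and the *effective sparsity* are

$$r_{\rm e}=\frac{\operatorname{tr}\Sigma_\star}{\mu},\qquad s_{\rm e}(\Psi)=\frac{w_{\Sigma_\star}(\Psi)}{\mu^2},\qquad s_{\rm e}=s_{\rm e}(\Psi_\star).$$

The complexity of an arbitrary pair of $d\times d$ matrices is

$$\chi(L,\Psi)=(1+\operatorname{rank}L)\,r_{\rm e}+h\big(s_{\rm e}(\Psi),r_{\rm e}^2\big).$$

Always $s_{\rm e}\le\min\{s,r_{\rm e}^2\}$, and the diagonal of $\Psi_\star$ does not contribute. A row-wise, variance-weighted notion of sparsity appears in [13].

**Definition 2.** The *coherence* of a symmetric matrix is $\max_iP_{ii}$, where $P$ is the orthogonal projector onto its range. Let $\omega$ be the Frobenius distance from $L_\star$ to the symmetric matrices of rank at most $r$ and coherence at most $\beta$.

If $L_\star$ has coherence $\alpha r/d$, then $\omega=0$ whenever $m\le d/(4000\alpha r)$. Up to the constant, this is the standard threshold for noiseless robust PCA with deterministic support [4], [5].

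### B. Theoretical Analysis

Let $C_0$ be a sufficiently large universal constant. Our first result holds for every covariance matrix.

**Theorem 3.** *Let $z>0$ and $n\ge C_0(r_{\rm e}+z)$. With probability at least $1-e^{-z}$, every solution of (5) satisfies*

$$\|\widehat\Sigma-\Sigma_\star\|_{\rm F}^2\le\inf_{L,\Psi\succeq0}\Big\{2\|L+\Psi-\Sigma_\star\|_{\rm F}^2+C\mu^2\,\frac{\chi(L,\Psi)+z}{n}\Big\}.$$

*In particular, under (4),*

$$\|\widehat\Sigma-\Sigma_\star\|_{\rm F}^2\le C\mu^2\,\frac{rr_{\rm e}+s_{\rm e}\log(1+r_{\rm e}^2/s_{\rm e})+z}{n}.$$

Neither the bound nor the sample size condition involves $d$ or $\sigma_r(L_\star)$. The loadings and the support of $\Psi_\star$ are arbitrary.

**Theorem 4.** *Assume (4), with at most $m$ nonzero entries in each row of $\Psi_\star$. Let $z>0$, $n\ge C_0(r_{\rm e}+z)$ and $1\le\ell\le n$, and put*

$$\varepsilon_\ell^2=\mu^2\,\frac{rr_{\rm e}+s_{\rm e}\ell+r_{\rm e}^2e^{-\ell}+z}{n}.$$

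*With probability at least $1-e^{-z}$, Algorithm 1 satisfies, for all $t\ge0$,*

$$\|L_t-L_\star\|_{\rm F}^2+\|\Psi_t-\Psi_\star\|_{\rm F}^2\le\underbrace{C\varepsilon_\ell^2}_{\text{statistical error}}+\underbrace{C\omega^2}_{\text{coherence error}}+\underbrace{C\,4^{-t}\|L_\star\|_{\rm F}^2}_{\text{optimization error}}.$$

*The same bound holds for $\|\Sigma_t-\Sigma_\star\|_{\rm F}^2$.*

Let $\ell_\star=\log\big(er_{\rm e}^2/\max\{s_{\rm e},r_{\rm e}\}\big)$. By (3), any $\ell\in[\ell_\star,2\ell_\star]$ makes $\varepsilon_\ell^2$ of the order in Theorem 3. Since $\|L_\star\|_{\rm F}^2\le r\mu^2$, the optimization error is negligible after $\log_4(n/r_{\rm e})$ iterations. If $s_{\rm e}$ is unknown and $n\ge\log(ed)$, the choice $\ell=\log(ed)$ gives the rate $(rr_{\rm e}+s_{\rm e}\log(ed))/n$, which still improves on (1).

We next specialize to the spikiness assumption of [1].

**Corollary 5.** *In the setting of Theorem 4, suppose $\|L_\star\|_\infty\le k/d$.*

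*(i) We have $\omega^2\le Ck^2\min\{rm^2/d^2,\ m/d\}$. If $\sigma_r(L_\star)\ge4000km/d$, then $\omega=0$.*

*(ii) For an arbitrary support, take $m=d$ and add $k/d$ to every threshold. Then $\|\Sigma_0-\Sigma_\star\|_{\rm F}^2\le C\varepsilon_\ell^2+Ck^2s/d^2$ with probability at least $1-e^{-z}$.*

Part (ii) is a version of the two-step method in [3]. For constant $k$ and $n\le d^2$, its extra term is dominated by (1).

### C. Statistical Error Bound for the Inverse Covariance Matrix

**Corollary 6.** *Suppose $\Sigma_\star\succeq\nu I$ with $\nu>0$. Let $M$ be any of the above estimates, and let $\widetilde M$ be its Frobenius projection onto $\{A=A^\top:A\succeq\nu I\}$. Then*

$$\|\widetilde M^{-1}-\Sigma_\star^{-1}\|_{\rm F}^2\le\nu^{-4}\|M-\Sigma_\star\|_{\rm F}^2.$$

Thus the same rates hold for the inverse, without requiring the estimation error to be smaller than $\nu$.

### D. Minimax Lower Bound

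Let $\mathcal F(r,R,u)$ be the set of covariances (4) with $\mu\le1$, $r_{\rm e}\le R$ and $s_{\rm e}\le u$.

**Theorem 7.** *Let $C_0\le R\le\min\{d,n\}$, $1\le r\le R$ and $0\le u\le R^2$. Every estimator $\widetilde\Sigma$ satisfies*

$$\sup_{\Sigma_\star\in\mathcal F(r,R,u)}\mathbb P\Big(\|\widetilde\Sigma-\Sigma_\star\|_{\rm F}^2\ge c\,\frac{rR+h(u,R^2)}{n}\Big)\ge\frac12.$$

*This remains true on the subclass where $\omega=0$ for a valid row sparsity $m$.*

Theorems 3 and 7 determine the minimax rate up to universal constants. The case $r>R$ needs no separate treatment, since $S$ already attains $R^2/n$.

## V. Examples

### A. A Polynomial Gain

Let $d=R^2$ be large. Set $v_i=1$ for $i\le R$ and $v_i=1/R$ otherwise. Take $L_\star=\mathbf 1\mathbf 1^\top/d$, and let $\Psi_\star$ be tridiagonal with diagonal entries $v_i$ and adjacent entries $\sqrt{v_iv_{i+1}}/4$.

Then $\mu\asymp1$, $s\asymp d$, $r_{\rm e}\asymp s_{\rm e}\asymp\sqrt d$, and $\omega=0$ with $m=3$. Both of our procedures have squared error $O_p(\sqrt d\log d/n)$. The bounds in (1) and Section II-A are at least of order $d/n$. So is the risk of $S$, which exceeds $(\operatorname{tr}\Sigma_\star)^2/n$.

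### B. An Instance on Which POETRY Stalls

POETRY starts from the top-$r$ spectral factor $B_0$ of $S$ and iterates

$$\Psi_t=H_\tau(S-B_tB_t^\top),\qquad B_{t+1}=B_t-\eta(B_tB_t^\top+\Psi_t-S)B_t(B_t^\top B_t)^{-1},$$

where $H_\tau$ keeps the $\tau\asymp s$ largest entries. Take

$$\Psi_\star=\operatorname{diag}(4,1,\dots,1),\qquad L_\star=vv^\top,\qquad v=(0,1,\dots,1)^\top/\sqrt{d-1}.$$

The assumptions of [1] hold with $r=1$, $s=d$, $\mu=4$, $k=2$ and $\sigma_r(L_\star)=1$.

Fix $d$ and let $n\to\infty$. Almost surely $B_0\to2e_1$, up to sign. Suppose $B_t\to2e_1$. Then $S-B_tB_t^\top$ stays bounded and its first column tends to zero. The same holds for $B_tB_t^\top+\Psi_t-S$, whose entries are no larger in magnitude. Hence $B_{t+1}\to2e_1$.

By induction, every fixed iterate satisfies

$$\liminf_{n\to\infty}\|B_tB_t^\top+\Psi_t-\Sigma_\star\|_{\rm F}^2\ge\frac{(d-1)(d-2)-\tau}{(d-1)^2}\ge\frac12$$

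for large $d$. This contradicts linear convergence to either rate in (1). For the same instance and large $d$, Theorem 4 applies with $m=1$ and $\omega=0$.

## VI. Conclusions

We have determined the dimension-free minimax Frobenius rate for Gaussian approximate factor models. It depends on the rank, the effective rank and the effective sparsity, and it does not require an identifiable decomposition. Under the standard incoherence threshold, a linearly convergent algorithm attains it. We leave open whether the rate can be attained in polynomial time for arbitrary loadings.

## Appendix

We use standard forms of Gaussian isoperimetry and concentration, Dudley's entropy bound, Bernstein's inequality and norm bounds for sub-Gaussian matrices [16], as well as Fano's inequality. By scale equivariance, we assume $\mu=1$ in all proofs of upper bounds.

### A. Auxiliary Lemmata

**Lemma 8** ([17, Corollary 1.5]). *Suppose $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le\delta$ for all $i$. For each integer $K\ge1$, the vectors can be partitioned into $K$ classes, each satisfying $\|\sum_{i\in\text{class}}u_iu_i^\top\|_2\le(K^{-1/2}+\delta^{1/2})^2$.*

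The conclusion also holds if $\sum_iu_iu_i^\top\preceq I$, by adding short vectors to complete the identity.

The Kadison–Singer theorem was used to sparsify a matrix down to its stable rank in [18]. We need a random version that is exactly unbiased and has controlled inclusion probabilities.

**Lemma 9.** *Suppose $p_i=(\Sigma_\star)_{ii}>0$ for all $i$. There is a random nonnegative diagonal matrix $D$, taking finitely many values, such that*

$$\mathbb ED^2=I,\qquad\mathbb P(D_{ii}\ne0)\le2p_i.$$

*Every value of $D$ has at most $16r_{\rm e}$ nonzero entries and satisfies $\|D\Sigma_\star D\|_2\le8$.*

*Proof:* Put $b_i=(\Sigma_\star^{1/2}e_i,\sqrt{p_i/r_{\rm e}})\in\mathbb R^{d+1}$. The Gram matrix of these vectors is $\Sigma_\star$ plus a rank-one projector. Thus $\sum_ib_ib_i^\top\preceq2I$, and also $\|b_i\|_2^2\le2p_i$.

Choose an integer $K\ge1/\min_ip_i$ and set $k_i=\lceil Kp_i\rceil\le2Kp_i$. Take $k_i$ copies of $b_i/\sqrt{2k_i}$ for every $i$. Lemma 8, with $\delta=1/K$, partitions them into $K$ classes of norm at most $4/K$.

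Choose a class uniformly. Let $c_i$ be the number of copies of index $i$ in it, and set $D_{ii}^2=Kc_i/k_i$. Since $\mathbb Ec_i=k_i/K\le2p_i$, the first two claims hold. Moreover,

$$\sum_iD_{ii}^2b_ib_i^\top\preceq8I.$$

The leading block gives $\|D\Sigma_\star D\|_2\le8$. The last diagonal entry gives $\sum_iD_{ii}^2p_i\le8r_{\rm e}$. Every nonzero term of this sum is at least $Kp_i/k_i\ge1/2$, which bounds the support. ∎

The next lemma combines Warren's theorem with Dudley's random extraction argument [19]. Warren's theorem [20, Theorem 3] implies that $b\ge P$ polynomials of degree at most two in $P$ real variables realize at most $(8eb/P)^P$ strict sign patterns.

**Lemma 10.** *Let $\mathcal K$ be a nonempty set of unit vectors in the range of a polynomial map of degree at most two in $P$ variables. If $W$ is a centered Gaussian vector with covariance at most $I$, then $\mathbb E\sup_{M\in\mathcal K}\langle W,M\rangle\le C\sqrt P$.*

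*Proof:* Take $K\ge2$ points of $\mathcal K$ at mutual distance at least $\epsilon\in(0,2]$. A uniformly random hyperplane through the origin strictly separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $b=P+\lceil2\pi\epsilon^{-1}\log K\rceil$ hyperplanes give the points distinct strict sign patterns.

With $y=(\log K)/P$, Warren's theorem gives $e^y\le8e(2+2\pi y/\epsilon)$. Since $\max\{1,y\}\le e^{y/2}$, we obtain $\log K\le2P\log(C/\epsilon)$. Dudley's entropy bound completes the proof. ∎

Put $q=16r_{\rm e}$, and let $j(\Psi)$ be the number of nonzero off-diagonal entries of $\Psi$. Define

$$\chi_q(L,\Psi)=(1+\operatorname{rank}L)\,q+h(j(\Psi),q^2).$$

For $I,J\subset\{1,\dots,d\}$ of size at most $q$, let

$$f_{I,J}(W)=\sup_{L,\Psi}\big(2\langle W,L+\Psi\rangle-\|L+\Psi\|_{\rm F}^2-C_1\chi_q(L,\Psi)\big)_+,$$

where the supremum is over all pairs supported on $I\times J$. This function is convex, and $0\le f_{I,J}(W)\le\|W\|_{\rm F}^2$.

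**Lemma 11.** *For a universal $C_1$, we have $\mathbb Ef_{I,J}(W)\le12$ whenever $W$ is centered Gaussian and $\operatorname{Var}\langle W,M\rangle\le\|M\|_{\rm F}^2$ for all $M$.*

*Proof:* Fix an integer $a\ge0$ and a set $\Omega\subset I\times J$ of $j$ off-diagonal positions. Write $\chi_q=(1+a)q+h(j,q^2)$. Consider the sums of a matrix of rank at most $a$ and a matrix supported on $\Omega$ and the diagonal, both within $I\times J$. They form the range of a quadratic map in at most $(2a+1)q+j\le2\chi_q$ variables.

Let $Z_{a,\Omega}$ be the supremum of $\langle W,M\rangle$ over the unit-norm matrices in this range, or zero if there are none. By Lemma 10 and Gaussian concentration,

$$\mathbb P(Z_{a,\Omega}^2>C\chi_q+4x)\le e^{-x}.$$

By (3), there are at most $\exp(3h(j,q^2))$ sets $\Omega$ of size $j$. For $y\ge0$, take

$$x=a+j+3h(j,q^2)+y\le5\chi_q+y$$

and sum over $a$ and $\Omega$. With probability at least $1-3e^{-y}$, all $Z_{a,\Omega}^2$ are at most $C_1\chi_q+4y$. Since $2\langle W,M\rangle-\|M\|_{\rm F}^2\le Z_{a,\Omega}^2$ on the corresponding range, $f_{I,J}(W)\le4y$ on this event. Integrating the tail proves the claim. ∎

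Call an index set *$b$-bounded* if it has at most $b$ elements in each row and each column. Let $\|M\|_{[b]}$ be the maximum of $\|M_\Omega\|_{\rm F}$ over such sets. This norm is monotone in the magnitudes of the entries and is at most $\|M\|_{\rm F}$.

**Lemma 12.** *If $\Psi$ has $m$-bounded support, then $\|\mathcal G_m(Y)-\Psi\|_{\rm F}\le2\|Y-\Psi\|_{[3m]}$ for every $Y$.*

*Proof:* Let $\Omega$ be the support of $\Psi$, let $\Omega'$ be the kept set, and put $E=Y-\Psi$. Charge each element of $\Omega\setminus\Omega'$ to a full row or column that caused its rejection.

Such a line receives at most $m$ charges. It contains at least $m$ kept entries outside $\Omega$, each at least as large in magnitude as every entry charged to it. Each kept entry lies in two lines, so

$$\|Y_{\Omega\setminus\Omega'}\|_{\rm F}^2\le2\|E_{\Omega'\setminus\Omega}\|_{\rm F}^2.$$

Consequently,

$$\|\mathcal G_m(Y)-\Psi\|_{\rm F}^2\le\|E_{\Omega'}\|_{\rm F}^2+\big(\|E_{\Omega\setminus\Omega'}\|_{\rm F}+\sqrt2\|E_{\Omega'\setminus\Omega}\|_{\rm F}\big)^2\le4\|E_{\Omega\cup\Omega'}\|_{\rm F}^2.$$

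The set $\Omega\cup\Omega'$ is $3m$-bounded. ∎

**Lemma 13.** *If $Y=L+N+E$ and $\operatorname{rank}L\le r$, then*

$$\|\mathcal P_r(Y)-L\|_{\rm F}\le3\big(\sqrt{2r}\|N\|_2+\|E\|_{\rm F}\big).$$

*For $0<\eta\le1/2$, a matrix satisfying (6) can be found with probability $1-\eta$ in $O(rd^2\log(d/\eta))$ operations.*

*Proof:* Consider the norm $\|M\|_{(2r)}=(\sum_{j\le2r}\sigma_j^2(M))^{1/2}$. Weyl's inequality gives $\sigma_{r+j}(Y)\le\sigma_j(Y-L)$. By (6) and the triangle inequality,

$$\|\mathcal P_r(Y)-L\|_{\rm F}=\|\mathcal P_r(Y)-L\|_{(2r)}\le3\|N+E\|_{(2r)},$$

which proves the first claim.

For the second, use randomized subspace iteration [21]. Let $H=YY^\top$, let $G$ be a $d\times r$ standard Gaussian matrix, and let $\Pi$ project onto the range of $H^bG$. Return $\Pi Y$.

Let $V$ contain $r$ leading orthonormal eigenvectors of $H$, and put $Q=I-G(V^\top G)^{-1}V^\top$. Since $V^\top Q=0$ and $(I-\Pi)H^bG=0$,

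$$(I-\Pi)H^b=(I-\Pi)H^b(I-VV^\top)Q.$$

Jensen's inequality gives $\|Y^\top v\|_2^{2b}\le\|H^bv\|_2$ for unit vectors $v$. The min–max principle on the range of $I-\Pi$ therefore yields

$$\sigma_j((I-\Pi)Y)^{2b}\le\sigma_j((I-\Pi)H^b)\le\|Q\|_2\,\sigma_{r+j}(Y)^{2b}.$$

Each row of $(V^\top G)^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$. Hence $\|Q\|_2\le(d/\eta)^C$ with probability $1-\eta$, and $b=O(\log(d/\eta))$ suffices. ∎

**Lemma 14.** *If $L$ is symmetric with coherence at most $\beta$, then for every $M$ and $b$,*

$$\|\mathcal R_\beta(M)-L\|_{[b]}\le3\sqrt{b\beta}\,\|M-L\|_{\rm F}.$$

*Proof:* Write $\mathcal R_\beta(M)=AM$ and $\epsilon=\|M-L\|_{\rm F}$, and let $P$ project onto the range of $L$. The rows of $P$ have squared norm $P_{ii}\le\beta$, so they are feasible in the definition of $A$. Thus

$$\|M-AM\|_{\rm F}\le\|(I-P)M\|_{\rm F}=\|(I-P)(M-L)\|_{\rm F}\le\epsilon,$$

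and $\|AM-L\|_{\rm F}\le2\epsilon$.

If the rows of $Q$ have squared norm at most $\beta$, then $(QX)_{ij}^2\le\beta\|Xe_j\|_2^2$. Hence $\|QX\|_{[b]}\le\sqrt{b\beta}\|X\|_{\rm F}$, and the same bound holds for $XQ^\top$. Apply these bounds to the two terms of

$$AM-L=(AM-L)P+A(M-L)(I-P).\qquad∎$$

### B. Propositions

**Proposition 15.** *If $n\ge r_{\rm e}$, then with probability at least $0.9$, all $L,\Psi\in\mathbb R^{d\times d}$ satisfy*

$$|\langle N,L+\Psi\rangle|\le C\sqrt{\chi(L,\Psi)/n}\;\|L+\Psi\|_{\rm F}.\tag{7}$$

*Proof:* We may delete coordinates of zero variance. This leaves the left side unchanged and does not increase the right side. Let $D,D'$ be independent copies of the matrix in Lemma 9, independent of the data, with supports $I,J$. Put $\gamma=\sqrt n/96$.

*Step 1: the sampled problem.* Fix $D,D'$, and let $N'$ be an independent copy of $N$. Rotating each pair of samples to $(x_i\pm x_i')/\sqrt2$ gives

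$$N-N'=(Y^\top Y'+Y'^\top Y)/n,$$

where $Y,Y'$ are independent $n\times d$ matrices with independent $\mathcal N(0,\Sigma_\star)$ rows. By Jensen's inequality, convexity and the exchangeability of $Y,Y'$,

$$\mathbb Ef_{I,J}(\gamma DND')\le\mathbb Ef_{I,J}(W),\qquad W=\frac{2\gamma}{n}DY^\top Y'D'.$$

Given $Y$, the matrix $W$ is centered Gaussian, and

$$\operatorname{Var}(\langle W,M\rangle\mid Y)=\frac{4\gamma^2}{n^2}\|YDMD'\Sigma_\star^{1/2}\|_{\rm F}^2\le\frac{\|YD\|_2^2}{288n}\|M\|_{\rm F}^2.$$

An $n\times|I|$ standard Gaussian matrix has norm at most $2\sqrt n+\sqrt{|I|}\le6\sqrt n$ with probability at least $1-e^{-n/2}$. So $\|YD\|_2^2\le288n$ with this probability, and Lemma 11 applies on that event.

On its complement, use $f_{I,J}(W)\le\|W\|_{\rm F}^2$. Both $D\Sigma_\star D$ and $D'\Sigma_\star D'$ have trace at most $8q$, so

$$\mathbb E(\|W\|_{\rm F}^2\mid Y)\le Cr_{\rm e}\|YD\|_{\rm F}^2/n,\qquad(\mathbb E\|YD\|_{\rm F}^4)^{1/2}\le Cnr_{\rm e}.$$

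By the Cauchy–Schwarz inequality, the complement contributes at most $Cr_{\rm e}^2e^{-n/4}\le C$.

It follows that $F=\mathbb E_{D,D'}f_{I,J}(\gamma DND')$, a function of the data alone, has bounded expectation. By Markov's inequality, $F\le C$ with probability at least $0.9$.

*Step 2: averaging.* Fix the data and any pair $L,\Psi$, and put $\Delta=L+\Psi$. Since $\mathbb E[D_{ii}^2D_{jj}'^2]=1$ for all $i,j$,

$$\mathbb E_{D,D'}\langle DND',D\Delta D'\rangle=\langle N,\Delta\rangle,\qquad\mathbb E_{D,D'}\|D\Delta D'\|_{\rm F}^2=\|\Delta\|_{\rm F}^2.$$

Moreover, $\operatorname{rank}(DLD')\le\operatorname{rank}L$ and $\mathbb E_{D,D'}\,j(D\Psi D')\le4s_{\rm e}(\Psi)$. Concavity and homogeneity of $h$ give

$$\mathbb E_{D,D'}\,\chi_q(DLD',D\Psi D')\le256\,\chi(L,\Psi).$$

Insert $(DLD',D\Psi D')$ into the definition of $f_{I,J}$ and average to obtain

$$2\gamma\langle N,\Delta\rangle-\|\Delta\|_{\rm F}^2\le F+256C_1\chi(L,\Psi).$$

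Multiplying the pair by a nonzero scalar does not change the right side. Optimizing over this scalar and using $\chi\ge1$ proves (7). ∎

Let $g_i=\sqrt{(\Sigma_\star)_{ii}}$, $\hat g_i=\sqrt{S_{ii}}$, and $\mathcal I=\{i:g_i/2\le\hat g_i\le2g_i\}$. Since $d$ is unrestricted, $\mathcal I$ need not contain every coordinate. Write $M^\circ=M_{\mathcal I\times\mathcal I}$ and $M^{\rm c}=M-M^\circ$.

For a universal constant $\kappa_0\ge1$ chosen below, set $\bar\tau_{ij}=\kappa_0g_ig_j\sqrt{\ell/n}$ for $i\ne j$, and $\bar\tau_{ii}=0$. Define

$$\Phi(N)=\Big(\sum_{i,j}(|N_{ij}|-\bar\tau_{ij})_+^2\Big)^{1/2}.$$

**Proposition 16.** *Let $n\ge C_0(r_{\rm e}+z)$, $1\le\ell\le n$ and $\delta^2=(r_{\rm e}+z)/n$. With probability at least $1-e^{-z}$, the following hold.*

*(a) Inequality (7) holds with $\chi+z$ in place of $\chi$. In particular, $\|N\|_2\le C\delta$.*

*(b) $\Phi(N)^2\le C(\delta^2+r_{\rm e}^2e^{-\ell}/n)$.*

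*(c) $1/2\le\|S\|_2\le2$ and $r_{\rm e}/4\le\operatorname{tr}S\le4r_{\rm e}$.*

*(d) $\|A^{\rm c}\|_{\rm F}\le C\delta$ for $A=S$ and for every $0\preceq A\preceq\Sigma_\star$.*

*Proof:* We first obtain bounds with constant probability. For $g_i>0$, we have $\mathbb E(\hat g_i-g_i)^2\le\mathbb EN_{ii}^2/g_i^2=2g_i^2/n$. Hence $\mathbb E\|\hat g-g\|_2^2\le2r_{\rm e}/n$.

For $i\ne j$ and $y\ge0$, Bernstein's inequality and $\ell\le n$ give

$$\mathbb P\big(|N_{ij}|>\bar\tau_{ij}+yg_ig_j/\sqrt n\big)\le2\exp\big(-c\kappa_0\ell-c\min\{y^2,y\}\big).$$

Take $\kappa_0\ge1/c$, integrate, and add the diagonal terms. This gives $\mathbb E\Phi(N)^2\le C(r_{\rm e}+r_{\rm e}^2e^{-\ell})/n$.

Write the data matrix as $X=Z\Sigma_\star^{1/2}$ with $Z$ standard Gaussian. Let $\mathcal A$ be the closed set of $Z$ on which (7) holds and the last two quantities are at most ten times their expectation bounds. Then $\mathbb P(\mathcal A)\ge1/2$. On $\mathcal A$, applying (7) to rank-one matrices gives $\|N\|_2\le C\sqrt{r_{\rm e}/n}$, so $\|X\|_2\le C\sqrt n$.

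By Gaussian isoperimetry, with probability at least $1-e^{-z}$ there is $Z'\in\mathcal A$ with $\|Z-Z'\|_{\rm F}\le\sqrt{2z}$. Marking its associated quantities with primes, we have

$$\|S-S'\|_{\rm F}\le\frac{2\|X'\|_2\sqrt{2z}+2z}{n}\le C\sqrt{z/n},\qquad\|\hat g-\hat g'\|_2\le\sqrt{2z/n}.$$

This proves (a), and also (b) because $\Phi$ is 1-Lipschitz. It further gives $\|\hat g-g\|_2\le C\delta$. For large $C_0$, (c) follows from $\|N\|_2\le C\delta$ and $|\sqrt{\operatorname{tr}S}-\sqrt{r_{\rm e}}|\le\|\hat g-g\|_2$.

Finally, $\max\{g_i,\hat g_i\}\le2|\hat g_i-g_i|$ for $i\notin\mathcal I$. Each matrix $A$ in (d) therefore satisfies

$$\|A^{\rm c}\|_{\rm F}^2\le2\sum_{i\notin\mathcal I}(A^2)_{ii}\le2\|A\|_2\sum_{i\notin\mathcal I}A_{ii}\le C\delta^2.\qquad∎$$

### C. Proof of Theorem 3

Work on the event of Proposition 16 with $\ell=1$. By part (c), the definition of $\mathcal I$ and the homogeneity of $h$, every pair satisfies

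$$\chi(L^\circ,\Psi^\circ)\le r_{\rm e}+16\,p(L,\Psi),\qquad p(L^\circ,\Psi^\circ)\le16\,\chi(L,\Psi).\tag{8}$$

Fix $L,\Psi\succeq0$, and write $M=L+\Psi$, $\chi=\chi(L,\Psi)$ and $\hat p=p(\widehat L,\widehat\Psi)$. Put

$$a=\|(\widehat\Sigma-\Sigma_\star)^\circ\|_{\rm F},\qquad b=\|(M-\Sigma_\star)^\circ\|_{\rm F},\qquad\Delta=(\widehat\Sigma-M)^\circ.$$

The pair $(L^\circ,\Psi^\circ)$ is feasible in (5). Comparing objective values and expanding the squares gives

$$a^2+\|(S-\widehat\Sigma)^{\rm c}\|_{\rm F}^2+\frac{\kappa\hat p}{n}\le b^2+2\langle N,\Delta\rangle+\|S^{\rm c}\|_{\rm F}^2+\frac{16\kappa\chi}{n}.$$

The complexity of a difference of two pairs is at most the sum of their complexities. Thus part (a) and (8) give

$$2\langle N,\Delta\rangle\le\frac16\|\Delta\|_{\rm F}^2+\frac{C_2}{n}(16\hat p+r_{\rm e}+\chi+z),$$

where $C_2$ does not depend on $\kappa$. Take $\kappa\ge16C_2$, and use $\|\Delta\|_{\rm F}^2\le2a^2+2b^2$ and part (d). Rearranging yields

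$$a^2+\frac32\|(S-\widehat\Sigma)^{\rm c}\|_{\rm F}^2\le2b^2+C\,\frac{\chi+z}{n}.$$

Finally,

$$\|(\widehat\Sigma-\Sigma_\star)^{\rm c}\|_{\rm F}^2\le\frac32\|(S-\widehat\Sigma)^{\rm c}\|_{\rm F}^2+3\|N^{\rm c}\|_{\rm F}^2,$$

and $\|N^{\rm c}\|_{\rm F}\le C\delta$ by (d). Since $b\le\|M-\Sigma_\star\|_{\rm F}$, the theorem follows. ∎

### D. Proof of Theorem 4

Work on the event of Proposition 16, and take $\kappa\ge4\kappa_0$. Define

$$\Xi_{ij}=(|N_{ij}|-\tau_{ij})_++2\min\{\tau_{ij},|(\Psi_\star)_{ij}|\}.$$

On $\mathcal I\times\mathcal I$, we have $\bar\tau_{ij}\le\tau_{ij}\le4\kappa g_ig_j\sqrt{\ell/n}$ and $\tau_{ii}=0$. Elsewhere, $\Xi_{ij}\le|N_{ij}|+2|(\Psi_\star)_{ij}|$. Since $0\preceq\Psi_\star\preceq\Sigma_\star$, parts (a), (b) and (d) give

$$\sqrt r\|N\|_2+\|\Xi\|_{\rm F}\le C\varepsilon_\ell.\tag{9}$$

For a scalar threshold $\tau$, the map $y\mapsto y-\mathcal T_\tau(y)$ is 1-Lipschitz and bounded by $\tau$. Therefore

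$$|\mathcal T_\tau(\psi+y)-\psi|\le(|y|-\tau)_++2\min\{\tau,|\psi|\}.\tag{10}$$

Fix a symmetric $L$ of rank at most $r$ and coherence at most $\beta$. Put

$$\omega_L=\|L-L_\star\|_{\rm F},\qquad\zeta=\sqrt r\|N\|_2+\|\Xi\|_{\rm F}+\omega_L,\qquad a_t=\|K_t-L\|_{[3m]}.$$

We have $S-K_t=\Psi_\star+N+(L_\star-L)+(L-K_t)$. Inequality (10) and Lemma 12 give

$$\|\Psi_t-\Psi_\star\|_{\rm F}\le2(a_t+\|\Xi\|_{\rm F}+\omega_L).\tag{11}$$

Lemma 13, applied with $E=(L_\star-L)+(\Psi_\star-\Psi_t)$, then gives

$$\|L_t-L\|_{\rm F}\le6a_t+9\zeta.\tag{12}$$

Since $3\sqrt{3m\beta}\le1/12$, Lemma 14 yields $a_{t+1}\le a_t/2+3\zeta/4$. As $K_0=0$,

$$a_t\le2^{-t}(\|L_\star\|_{\rm F}+\omega_L)+\tfrac32\zeta.$$

Substitute this into (11) and (12), use (9), and take the infimum over $L$. ∎

### E. Proofs of Corollaries 5 and 6

For Corollary 5(i), put $\theta=k/(d\beta)$. Let $L$ be the spectral part of $L_\star$ with eigenvalues at least $\theta$. Its range projector satisfies $P\preceq L_\star/\theta$, so $P_{ii}\le\beta$. The discarded eigenvalues have sum of squares at most $\min\{r\theta^2,\theta\operatorname{tr}L_\star\}$, and $\operatorname{tr}L_\star\le k$. If $\sigma_r(L_\star)\ge\theta$, then $L=L_\star$.

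For (ii), $\mathcal G_d$ is the identity. Inequality (10) with the enlarged thresholds gives

$$\|\Psi_0-\Psi_\star\|_{\rm F}\le\|\Xi\|_{\rm F}+2k\sqrt s/d.$$

Now apply Lemma 13 with $L=L_\star$, and then (9).

For Corollary 6, projection onto a convex set containing $\Sigma_\star$ does not increase the distance to $\Sigma_\star$. The claim follows from $\widetilde M^{-1}-\Sigma_\star^{-1}=\widetilde M^{-1}(\Sigma_\star-\widetilde M)\Sigma_\star^{-1}$. ∎

### F. Proof of Theorem 7

In this proof, let $q=\lfloor R/2\rfloor$. All covariances below vanish outside the first $2q$ coordinates, so their effective rank is at most $R$.

*A packing.* Let $1\le a\le q$ and $0<\rho\le1/8$. Put $\nu=\rho aq$ and $\lambda=\log(1+1/\rho)$, and suppose $\nu\ge\nu_0$, a large universal constant. Let $E\in\mathbb R^{q\times a}$ have independent entries equal to $\pm1$ with probability $\rho/2$ each, and to zero otherwise.

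Since $\mathbb E\exp(\lambda E_{ij}^2)=2$, the entries have sub-Gaussian norm $\lambda^{-1/2}$. Hence $\mathbb E\|E\|_2\le C\sqrt{q/\lambda}$ by [16, Theorem 4.4.5]. Markov's and Chebyshev's inequalities show that, with probability at least $1/2$,

$$\|E\|_2\le C\sqrt{q/\lambda},\qquad\nu/2\le\|E\|_{\rm F}^2\le2\nu.\tag{13}$$

Fix a possible value $E'$ satisfying (13), with $j$ nonzero entries. If $\|E-E'\|_{\rm F}^2\le\nu/4$, then $E$ agrees with $E'$ on at least $j/2$ of them. This has probability at most $2^j(\rho/2)^{j/2}\le(2\rho)^{\nu/4}$.

Let $\mathcal E$ be a maximal family of values satisfying (13) with pairwise squared distances above $\nu/4$. By maximality, $|\mathcal E|\ge\frac12(2\rho)^{-\nu/4}$, so $\log|\mathcal E|\ge\nu\lambda/16$.

Set $\gamma=c_1\sqrt{\lambda/n}$ with $c_1$ small. Since $n\ge q$, we have $\|\gamma E\|_2\le1/4$ on $\mathcal E$.

*A low-rank family.* Take $\rho=1/8$ and $a=\min\{r,\lfloor q/4000\rfloor\}$. For large $C_0$, we have $\nu\ge\nu_0$ and $\nu\lambda\ge crR$. Let the columns of $H\in\mathbb R^{q\times a}$ be normalized indicators of disjoint sets of size $4000$. Define

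$$B_E=\begin{pmatrix}H\\ \gamma E\end{pmatrix},\qquad\Sigma_E=\tfrac14B_EB_E^\top+\tfrac14I_{2q}.$$

Here $s_{\rm e}=0$ and $m=1$. Since $B_E^\top B_E\succeq I$ and the rows of $B_E$ have squared norm at most $1/4000$, we have $\omega=0$.

*A sparse family.* Take $a=q$ and $\rho=\min\{u/(4q^2),1/8\}$. If $\nu<\nu_0$, then $u<4\nu_0$ and $h(u,R^2)\le CR$, so the first family suffices. Otherwise $\nu\lambda=h(\nu,q^2)\ge c\,h(u,R^2)$, and we define

$$\Sigma_E=\tfrac12I_{2q}+\gamma\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}.$$

Take $L_\star=0$, so that $\omega=0$. There are at most $4\nu\le u$ nonzero off-diagonal entries, so $s_{\rm e}\le u$.

*Testing.* In both families, the eigenvalues on the first $2q$ coordinates lie in $[1/4,1]$. The same holds for the reference matrix $\Sigma_{\mathbf 0}$ obtained from $E=0$. Furthermore,

$$\|\Sigma_E-\Sigma_{E'}\|_{\rm F}\ge\tfrac\gamma4\|E-E'\|_{\rm F},\qquad\|\Sigma_E-\Sigma_{\mathbf 0}\|_{\rm F}\le2\gamma\|E\|_{\rm F}.$$

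Distinct members are therefore at squared distance at least $c\nu\lambda/n$. The Kullback–Leibler divergence of each $n$-sample law from the reference law is at most

$$Cn\|\Sigma_E-\Sigma_{\mathbf 0}\|_{\rm F}^2\le Cc_1^2\nu\lambda.$$

For small $c_1$ and large $\nu_0$, Fano's inequality shows that any estimator has squared error at least $c\nu\lambda/n$ with probability at least $1/2$ on some member. Taking the larger of the two bounds proves the theorem. ∎
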